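# A Quasi-Polynomial Method for Accretive Variational Inequalities in Sufficiently Smooth Finite-Dimensional Spaces, and a Sharp Threshold for Quasi-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a norm on $\mathbb R^d$ that is uniformly convex of power type $r$ and smooth of order $s$, with constants polynomial in $d$. For $s>r$, we give a deterministic method for approximating a common solution, assumed to exist, of a Lipschitz accretive variational inequality over a sunny nonexpansive retract and finitely many fixed point equations for Lipschitz pseudocontractions. It reaches residual $\varepsilon$ in a number of evaluations and real arithmetic operations quasi-polynomial in $d$ and $\log(1/\varepsilon)$, without evaluating the norm. For quasi-nonexpansive mappings, we determine the complexity for all $r$ and $s$. If $\beta$ lies between a large constant and $d^{1/4}$, residual $d^{-\beta}$ costs $d^{\Theta(\log\beta)}$ when $s>r$ and $d^{\Theta(\beta)}$ when $s\le r$. The lower bounds allow randomization and oracle access to the norm. They are not claimed for nonexpansive mappings.

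## 1. Introduction

Throughout, $E=(\mathbb R^d,\|\cdot\|)$ is a smooth normed space with $d\ge2$. We write $\langle\cdot,\cdot\rangle$, $|\cdot|$, and $B(x,\delta)$ for the Euclidean inner product, norm, and closed ball. The *normalized duality mapping* $j$ is the gradient of $\frac12\|\cdot\|^2$.

Let $C\subseteq E$ be nonempty, closed, and convex. A mapping $A:C\to E$ is *accretive* if
$$\langle Ax-Ay,j(x-y)\rangle\ge0,\qquad x,y\in C,\tag{1}$$
and *$\alpha$-strongly accretive* if the left side is at least $\alpha\|x-y\|^2$, where $\alpha>0$. A mapping $T:C\to C$ is *pseudocontractive* if $I-T$ is accretive. It is *quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and
$$\|Tx-z\|\le\|x-z\|,\qquad x\in C,\ z\in F(T).\tag{2}$$
We denote by $VI(C,A)$ the solution set of the variational inequality
$$\text{find }z\in C\text{ such that }\langle Az,j(x-z)\rangle\ge0\quad\text{for all }x\in C.\tag{3}$$

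In Euclidean space, (3) can be solved by the extragradient method of Korpelevich [1]. Aoyama et al. [2] treated Banach spaces by replacing the metric projection with a sunny nonexpansive retraction $Q_C$. Zegeye and Shahzad [3] then obtained strong convergence to a point of
$$\mathcal F:=VI(C,A)\cap F(T_1)\cap\dots\cap F(T_N)\tag{4}$$
for inverse strongly accretive $A$ and strictly pseudocontractive $T_i$. Their spaces are uniformly convex and $q$-uniformly smooth and have a weakly sequentially continuous duality mapping. Their theorem gives no rate. The general rates known for related schemes, such as that of [4], require a power of $1/\varepsilon$ steps for residual $\varepsilon$.

In Euclidean space, cutting plane methods reduce the cost to a polynomial in $d$ and $\log(1/\varepsilon)$. Huang et al. [5] treat contractions, and Anagnostides et al. [6] treat variational inequalities under a condition which, like (2), compares points only with a solution.

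For other norms, progress is recent. Chen et al. [7] and Haslebacher et al. [8] proved polynomial query bounds for $\ell_p$-contractions, without polynomial running time, and [8] asks about general norms. Daskalakis et al. [9] obtained polynomial time for even $p$, using the fact that $|t|^p$ is then a polynomial. Nonexpansive self-maps of a cube were subsequently treated in polynomial time for every fixed finite $p$ [10]; see also [11] for $p=\infty$. These results rely on the particular form of the norm, whereas the convergence theory needs only convexity and smoothness.

*Question.* How much convexity and smoothness does a norm need for high accuracy to be attainable at a cost far below every power of $1/\varepsilon$?

Fix $r\ge2$ and $s>1$, and put $V(u)=\|u\|^r$. For $\kappa\ge2$, we say that $E$ is of *class $(r,s,\kappa)$* if the following conditions hold.

- **(E1)** $\kappa^{-1}|u|\le\|u\|\le\kappa|u|$ for all $u$.
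- **(E2)** $V\big(\frac{u+v}2\big)\le\frac12V(u)+\frac12V(v)-\kappa^{-1}|u-v|^r$ for all $u,v$.
- **(E3)** For each $u$ with $|u|=1$, there is a polynomial mapping $P_u$ of degree less than $s-1$, with coefficients in $[-\kappa,\kappa]$, such that $|\nabla V(u+v)-P_u(v)|\le\kappa|v|^{s-1}$ for $|v|\le1/\kappa$.

Up to constants, (E2) is $r$-uniform convexity, and (E3) with $s=q\le2$ is $q$-uniform smoothness (see [12]). Larger values of $s$ describe higher differentiability.

We show that, when $s>r$, the problem studied in [3] can be solved to residual $\varepsilon$ at quasi-polynomial cost. It suffices that $A$ be Lipschitz accretive and the $T_i$ Lipschitz pseudocontractive (Theorem 7). To our knowledge, this is the first such bound that uses only the orders of convexity and smoothness of the norm. For quasi-nonexpansive mappings, we answer the question in the oracle model for every pair $(r,s)$: the condition $s>r$ is necessary, and the quasi-polynomial bound is optimal up to the constant in its exponent (Theorem 8 and Corollary 9).

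Our method converts a routine making very short steps toward a solution into one making much longer steps, and repeats this conversion. Each conversion uses accuracy certificates [13] in a space of polynomials. The use of polynomial structure is closest to [9]. Running the ellipsoid method to obtain a dual certificate, and nesting two such runs, appear in [14] and [15], respectively. The lower bound hides a long path, as in [16], using random directions that can only be discovered in order, as in [17].

## 2. Preliminaries

As in [9], we work with exact real arithmetic. The *cost* of a method is its number of oracle calls and arithmetic operations, including real powers. Methods are given $r,s,\kappa$ and the stated Lipschitz bounds. The letter $c$ denotes positive constants that depend only on $r$ and $s$ and may change from line to line.

**Lemma 1** (see [18]). *A retraction $Q_C:E\to C$ is sunny and nonexpansive if and only if $\langle x-Q_Cx,j(y-Q_Cx)\rangle\le0$ for all $x\in E$ and $y\in C$.*

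**Lemma 2** (see [13]). *Let $X\subset\mathbb R^n$ be a compact convex set given by a separation oracle. Suppose it lies in a known ball of radius $R$ and contains some ball of radius $\varrho>0$. Let a procedure return, for each $y\in X$, a vector $g(y)$ with $|g(y)|\le G$. Given $\eta>0$, one can compute queried points $y_i\in X$ and weights $\lambda_i\ge0$, with $\sum_i\lambda_i=1$, such that*
$$\sum_i\lambda_i\langle g(y_i),y_i-w\rangle\le\eta\qquad\text{for all }w\in X.\tag{5}$$
*The cost is polynomial in $n$ and $\log(2+R/\varrho+GR/\eta)$.*

Neither continuity nor monotonicity of $g$ is required in Lemma 2.

**Lemma 3** (see [19]). *If $w$ is uniform on the unit sphere of $\mathbb R^m$, then $\Pr(\langle w,v\rangle\ge\tau|v|)\le e^{-m\tau^2/2}$ for $v\ne0$ and $0<\tau<1$.*

For the lower bound we need a fact about trees. Take a complete rooted tree of depth $K$ in which every internal vertex has $b$ ordered children. List its vertices in depth-first preorder as $\nu_0,\nu_1,\dots,\nu_n$, where $\nu_0$ is the root. Attach a number $\Delta_\nu$ to each nonroot vertex. Declare the root *touched* and *firm*, and call a nonroot vertex $\nu$

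- *touched* if $\Delta_\nu<7/8$;
- *firm* if its parent is firm, $\Delta_\nu<1/3$, and $\Delta_\mu>3/4$ for every later sibling $\mu$;
- *due* if its parent is firm, $\Delta_\nu>1/4$, and either $\nu$ or its predecessor in the list is touched.

**Lemma 4.** *If no vertex is due, then $\nu_n$ is touched.*

*Proof.* We show, by induction from the leaves, that the last vertex in the subtree of each firm vertex is touched. Firm vertices are touched, so this holds for leaves.

Let $\nu$ be firm, with children $\mu_1,\dots,\mu_b$. Since no child is due, $\Delta_{\mu_i}\le1/4$ whenever $\mu_i$ or its predecessor is touched. In particular, $\mu_1$ is touched. The last touched child $\mu_i$ is therefore firm, and by induction the last vertex in its subtree is touched. If $i<b$, that vertex is the predecessor of $\mu_{i+1}$, which would then be touched too. Hence $i=b$, as required. Apply the conclusion to the root. □

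## 3. Main Results

Let $E$ be of class $(r,s,\kappa)$, and suppose first that $s>r$. Let $z\in E$ be unknown. An *$\varepsilon$-Fejér oracle* for $z$ takes $x\in C$ and either stops the whole computation or returns $y\in C$ with
$$\|y-z\|\le\|x-z\|,\qquad |y-x|\ge\varepsilon.\tag{6}$$
For example, a quasi-nonexpansive $T$ gives such an oracle for any $z\in F(T)$: stop if $|x-Tx|<\varepsilon$, and otherwise return $Tx$. Our aim is to force the oracle to stop. Until it does, the routines below return points of $C$.

Put
$$f(x)=V(x-z),\qquad \gamma=2^{-r-1}/\kappa,\qquad M=(8\kappa)^s.$$
Let $n\le d^c$ be the dimension of the space of polynomial mappings $\mathbb R^d\to\mathbb R^d$ of degree less than $s-1$. Write $\mathcal P_a$ for the mapping with coefficient vector $a$. By (E1), (E3), and homogeneity, each $x$ with $1/8\le\|x-z\|\le2$ has a vector $a^*\in[-M,M]^n$ such that
$$|\nabla f(x+v)-\mathcal P_{a^*}(v)|\le M|v|^{s-1},\qquad |v|\le1/M.\tag{7}$$

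An *$h$-routine* is a procedure $\mathcal R_h:C\to C$ such that $|\mathcal R_h(x)-x|\le h$ for all $x$, and
$$f(\mathcal R_h(x))\le f(x)-\gamma h^r\quad\text{if }\ \tfrac18+2\kappa h\le\|x-z\|\le2-2\kappa h.\tag{8}$$

Given an $h$-routine and $\delta\ge2h$, we define $\mathcal R_\delta(x)$ as follows. Set $X=C\cap B(x,\delta)$ and $\eta=\gamma h^r/8$. For a trial vector $a\in[-M,M]^n$, carry out three steps.

1. Apply Lemma 2 on $X$ to $y\mapsto\mathcal P_a(y-x)$, and put $\bar y=\sum_i\lambda_iy_i$.
2. If $|\bar y-x|\le\delta/2$, set $w=\mathcal R_h(\bar y)$. Otherwise set $w=x$ and call the trial *far*.
3. Form the linear functional
$$\varphi_a(a')=\sum_i\lambda_i\langle\mathcal P_{a'}(y_i-x),y_i-w\rangle,\qquad a'\in\mathbb R^n.\tag{9}$$

Now apply Lemma 2, with the same $\eta$, on $[-M,M]^n$ to $a\mapsto-\varphi_a$. This yields trials $a_t$, their points $\bar y_t,w_t$, and weights $\mu_t$. Let $\mu$ be the total weight of the far trials. Return $x$ if $\mu=0$, and otherwise return
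$$\mathcal R_\delta(x)=\frac1\mu\sum_{t\text{ far}}\mu_t\,\frac{x+\bar y_t}{2}.\tag{10}$$

**Lemma 5.** *If $2h\le\delta\le1/M$ and $8M\delta^s\le\gamma h^r$, then $\mathcal R_\delta$ is a $\delta$-routine.*

*Proof.* The output lies in $X$, so only (8) needs proof. Suppose that $\frac18+2\kappa\delta\le\|x-z\|\le2-2\kappa\delta$, and take $a^*$ from (7).

In each trial $w\in X$, so (5) gives $\varphi_a(a)\le\eta$. The second application of Lemma 2 therefore gives
$$\sum_t\mu_t\varphi_{a_t}(a^*)\le\eta+\sum_t\mu_t\varphi_{a_t}(a_t)\le2\eta.\tag{11}$$
By convexity of $f$ and (7), each trial also satisfies
$$f(\bar y)-f(w)\le\sum_i\lambda_i\langle\nabla f(y_i),y_i-w\rangle\le\varphi_a(a^*)+2M\delta^s.$$
Together with (11), this yields
$$\sum_t\mu_t\big(f(\bar y_t)-f(w_t)\big)\le\tfrac12\gamma h^r.\tag{12}$$

If trial $t$ is not far, then $\|\bar y_t-x\|\le\kappa\delta/2$. Thus (8) applies to $\mathcal R_h$ at $\bar y_t$, and $f(\bar y_t)-f(w_t)\ge\gamma h^r$. Removing these terms from (12), we obtain
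$$\sum_{t\text{ far}}\mu_t\big(f(\bar y_t)-f(x)\big)\le\big(\mu-\tfrac12\big)\gamma h^r\le\tfrac12\mu\gamma h^r.\tag{13}$$
The first inequality excludes $\mu=0$. For a far trial, (E2) gives
$$f\Big(\frac{x+\bar y_t}2\Big)\le f(x)+\tfrac12\big(f(\bar y_t)-f(x)\big)-2\gamma\delta^r.$$
Averaging and using (13), we conclude that
$$f(\mathcal R_\delta(x))\le f(x)+\tfrac14\gamma h^r-2\gamma\delta^r\le f(x)-\gamma\delta^r.\qquad\square$$

Lemma 5 takes the step length from $h$ to about $h^{r/s}$. This is a gain exactly when $s>r$.

**Theorem 6.** *Let $E$ be of class $(r,s,\kappa)$ with $s>r$, and let $\varepsilon=(\kappa d)^{-\beta}$ with $\beta\ge2$. Suppose that $C$ is given by a separation oracle and contains $B(x_0,\varepsilon)$, where $x_0$ is known and $|x_0-z|\le1$. Then a deterministic method forces any $\varepsilon$-Fejér oracle for $z$ to stop at cost at most*
$$\kappa^c\big(d\log(1/\varepsilon)\big)^{c\log\beta}.\tag{14}$$
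*It never evaluates $\|\cdot\|$, and it calls the Fejér oracle only at points with $\|x-z\|\le2\kappa$.*

*Proof.* The method works in phases. A phase starts with $\|x-z\|\le R$ and ends with $\|x-z\|\le R/2$. Initially $x=x_0$ and $R=\kappa$. To describe a phase, rescale so that $R=1$. The oracle's steps then have length at least $\varepsilon/\kappa$.

Set
$$\sigma=\frac{s+r}{2r}>1,\qquad \delta_0=(\kappa d)^{-c_1},\qquad \delta_{i+1}=\delta_i^{\sigma}.$$
Choose $c_1=c_1(r,s)\ge1$ so large that
$$\delta_0\le1/M,\qquad \kappa\delta_0\le\tfrac1{16},\qquad \delta_0^{\sigma-1}\le\tfrac12,\qquad 8M\delta_0^{(s-r)/2}\le\gamma.$$
Every pair $(h,\delta)=(\delta_{i+1},\delta_i)$ then satisfies the hypotheses of Lemma 5. For $J=\lceil\log(\beta+1)/\log\sigma\rceil$, we have $\delta_J\le\varepsilon/\kappa$ and $\log(1/\delta_J)\le c\log(1/\varepsilon)$.

One oracle call provides a $\delta_J$-routine. Given the answer $y$ at $x$, take the point $y'\in[x,y]$ with $|y'-x|=\delta_J$. Then $f(y')\le f(x)$, so by (E2) the midpoint of $x$ and $y'$ satisfies (8). Applying Lemma 5 $J$ times produces a $\delta_0$-routine.

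Iterate this routine $\lceil1/(\gamma\delta_0^r)\rceil+1$ times. Whenever $1/4\le\|x-z\|\le1$, a step lowers $f$ by at least $\gamma\delta_0^r$. Hence some iterate has $\|x-z\|<1/4$. A step from such a point ends at distance less than $1/2$ from $z$, and a step from distance between $1/4$ and $1/2$ decreases the distance. The last iterate therefore completes the phase.

All iterates of the phase lie within distance $1$ of $z$. The nested calls move a further distance of at most $\kappa\sum_i\delta_i/2\le1$. In the original scale, all routines are thus called at points with $\|x-z\|\le2\kappa$. After at most $c\log(1/\varepsilon)$ phases we have $\|x-z\|<\varepsilon/(2\kappa)$. No $y$ can then satisfy (6), so one more call stops the oracle.

It remains to count operations. In the original scale, each center $x$ satisfies $|x-x_0|\le2\kappa^2+1$. Shrinking $B(x_0,\varepsilon)$ toward $x$ shows that each set $X$ has ratio of outer to inner radius at most $4\kappa^2/\varepsilon$. The other logarithms in Lemma 2 are also at most $c\log(1/\varepsilon)$. Each routine consequently uses at most $(d\log(1/\varepsilon))^c$ operations and calls to the next routine. There are $J\le c\log\beta$ levels and at most $(\kappa d)^c$ iterations per phase, which proves (14). □

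We next apply this to problem (4). Inverse strongly accretive mappings and strict pseudocontractions are Lipschitz, so the operators considered in [3] are included.

**Theorem 7.** *Let $E$ be of class $(r,s,\kappa)$ with $s>r$, and let $Q_C$ be a sunny nonexpansive retraction onto $C$. Let $A:C\to E$ be accretive and $T_1,\dots,T_N:C\to C$ pseudocontractive, all $L$-Lipschitz with $L\ge1$. Suppose that $\mathcal F$ meets $B(x_0,1)$ for a known $x_0$. Put $\lambda=1/(2L)$, and let $\varepsilon/L=(\kappa d)^{-\beta}$ with $\beta\ge2$. Using evaluations of $Q_C,A,T_1,\dots,T_N$, a deterministic method finds $x\in C$ with*
$$\|x-Q_C(x-\lambda Ax)\|\le\lambda\varepsilon,\qquad \|x-T_ix\|\le\varepsilon\quad(1\le i\le N),\tag{15}$$
*at cost at most $(N+1)\kappa^c\big(d\log(L/\varepsilon)\big)^{c\log\beta}$.*

*If only the inequalities for the $T_i$ are sought, take $A=0$. The retraction is then unnecessary, provided that $C$ has a separation oracle and contains $B(x_0,\varepsilon)$.*

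*Proof.* Fix $z\in\mathcal F\cap B(x_0,1)$. For $x\in C$ with $\|x-z\|\le2\kappa$, define
$$G_0(y)=Q_C(x-\lambda Ay),\qquad G_i(y)=(1-\lambda)x+\lambda T_iy.$$
Each is a contraction of $C$ with constant $1/2$. Note that $G_0(G_0(x))$ is the extragradient step.

Stop if $|x-G_i(x)|\le\lambda\varepsilon/\kappa$ for every $i$, in which case (15) holds. Otherwise choose a violating index $i$, and let $y^*$ be the fixed point of $G_i$. Since $\|x-G_i(x)\|\le\frac32\|x-y^*\|$, we have
$$|x-y^*|\ge\varepsilon_1:=\lambda\varepsilon/(2\kappa^3).$$

If $i=0$, then Lemma 1, (1), and (3) give
$$\langle x-y^*,j(y^*-z)\rangle\ge\lambda\langle Ay^*,j(y^*-z)\rangle\ge\lambda\langle Az,j(y^*-z)\rangle\ge0.$$
If $i\ge1$, the left side is again nonnegative, because $(1-\lambda)(x-y^*)=\lambda(y^*-T_iy^*)$. In both cases $\|y^*-z\|\le\|x-z\|$. By (E2) and the mean value theorem,
$$\Big\|\frac{x+y^*}2-z\Big\|\le\|x-z\|-\tau,\qquad \tau:=\frac{\varepsilon_1^r}{r\kappa(2\kappa)^{r-1}}.$$

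Starting from $x$, at most $\lceil\log_2(4\kappa/\tau)\rceil$ iterations of $G_i$ give a point $y$ with $\|y-y^*\|\le\tau$. Return $(x+y)/2$. This point is closer to $z$ by at least $\tau/2$, so its Euclidean distance from $x$ is at least $\tau/(2\kappa)$.

We have built a Fejér oracle on $C$, valid wherever Theorem 6 calls it, with parameter $\tau/(2\kappa)\ge(\kappa d)^{-c\beta}$. Omitting $G_0$, we obtain the last assertion. When $Q_C$ is available, first replace an arbitrary query $x\in E$ by $Q_Cx$. This does not increase the distance to $z$, so the same decrease of $\tau/2$ holds. Theorem 6 then applies with domain $E$. □

The next theorem shows that both the hypothesis $s>r$ and the exponent $\log\beta$ in Theorem 6 are needed.

**Theorem 8.** *Fix $r\ge2$ and $s>1$. There are constants $c_0,C_0>0$ with the following property. Let $d\ge C_0$ and $C_0\le\beta\le d^{1/4}$. Consider a randomized method with oracle access to $T$, $\|\cdot\|$, and $j$. Suppose it finds $x$ with $\|x-Tx\|\le d^{-\beta}$, with probability at least $1/2$, whenever $E$ is of class $(r,s,d^{C_0})$ and $T:E\to E$ is continuous and quasi-nonexpansive with a unique fixed point, lying in $B(0,1)$. Then its worst-case number of queries is at least*
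$$d^{c_0\log\beta}\quad\text{if }s>r,\qquad\qquad d^{c_0\beta}\quad\text{if }s\le r.\tag{16}$$

*Proof.* Throughout, $d$ is large in terms of $r$ and $s$. Put $k=\lceil\max\{r,s\}\rceil$ and $\rho_0=d^{-k-3}$. For $l\ge1$, define scales according to two cases.

*Case 1: $s>r$.* Set $\rho_l=\rho_{l-1}^k$ and $D_l=1$.

*Case 2: $s\le r$.* Set $\rho_l=\rho_0\rho_{l-1}$ and $D_l=\rho_l^{1-2/r}$.

In both cases $\rho_l\le\rho_0\rho_{l-1}$. Let $K$ be the largest integer with $\rho_K^{r+2}\ge d^{-\beta}$. Then $1\le K\le d^{1/4}$. Moreover, $K\ge c\log\beta$ in Case 1 and $K\ge c\beta$ in Case 2.

Take the tree of Lemma 4 with depth $K$ and $b=\lfloor d^{1/4}\rfloor$. From now on, $n\ge b^K$ denotes its number of nonroot vertices. It suffices to show that $n$ queries are necessary.

*Step 1: a hidden perturbation of the Euclidean norm.* Divide the coordinates into blocks $(l,i)$, for $1\le l\le K$ and $1\le i\le b$, each of dimension $m=\lfloor\sqrt d/2\rfloor$. The remaining coordinates, at least $d/2$ in number, form block $0$. A vertex $\nu$ of depth $l$ that is an $i$th child uses block $(l,i)$. We write $y_{[\nu]}$ for that block of $y$. Let $D$ multiply each block $(l,i)$ by $D_l$ and leave block $0$ unchanged.

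Choose independent uniform unit vectors: $e$ in block $0$, and $w_\nu$ in the block of each nonroot vertex $\nu$. Fix smooth real functions $\chi,\zeta,\psi$ such that

- $0\le\chi\le1$, with $\chi=0$ on $(-\infty,1/7]$ and $\chi=1$ on $[1/6,\infty)$;
- $0\le\zeta\le1$, with $\zeta=1$ on $(-\infty,1/2]$ and $\zeta=0$ on $[5/8,\infty)$;
- $\psi$ has compact support, $\psi(\tau)=\tau$ on $[-1,1]$, and $|\psi(\tau)|\le\min\{|\tau|,2\}$.

For $y$ with $t:=\langle y,e\rangle>0$ and $\nu$ of depth $l\ge1$, put
$$\zeta_\nu=\zeta\Big(\Big|\frac{y_{[\nu]}}{t\rho_l}-w_\nu\Big|\Big),\qquad \pi_\nu=\zeta_\nu\prod_{\mu\text{ a later sibling of }\nu}(1-\zeta_\mu).$$
Let $\alpha_\nu$ be the product of the $\pi_\mu$ over the nonroot vertices on the path to $\nu$, including $\nu$, with $\alpha_{\nu_0}=1$. The $\pi_\nu$ sum to at most $1$ over each family of siblings. Hence the $\alpha_\nu$ sum to at most $1$ at each depth. Define
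$$W_l(y)=\chi\Big(\frac t{|y|}\Big)t^2\rho_l\rho_{l-1}\sum_{\operatorname{depth}\nu=l}\alpha_{\operatorname{parent}(\nu)}\,\psi\Big(\frac{\langle w_\nu,y\rangle}{t\rho_{l-1}}\Big).\tag{17}$$
Extend $W_l$ evenly, with value $0$ when $t=0$, and let $W=\sum_{l=1}^KW_l$. This function is homogeneous of degree $2$ and smooth away from $0$.

We claim that, for $1/2\le|y|\le2$ and $0\le i\le k$,
$$\Big\|\partial_v^{\,i}W_l(y+Dv)\big|_{v=0}\Big\|_{\rm op}\le c\,d^{i+1}\rho_l\rho_{l-1}\Gamma_l^{\,i},\tag{18}$$
where the norm is the Euclidean multilinear norm and
$$\Gamma_l=\max\{1,\ D_1/\rho_1,\dots,D_{l-1}/\rho_{l-1},\ D_l/\rho_{l-1}\}.$$
Indeed, $t$ is bounded below where $\chi\ne0$, and $\zeta,\psi$ vary only at bounded arguments. Thus an $i$th derivative of any factor $\zeta_\mu$ or $\psi(\cdot)$ in (17) is at most $c\Gamma_l^i$. For $i\ge1$, the norms of the $i$th derivatives of the $\pi_\mu$ sum to at most $cb^{2i}\Gamma_l^i$ over a family of siblings.

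Now expand (17) by the Leibniz rule and sum over the tree from the deepest level upward. Undifferentiated families contribute at most $1$. The total is at most $c(K+1)^ib^{2i+1}\rho_l\rho_{l-1}\Gamma_l^i$, which proves (18).

The same argument applies with $D$ replaced by $I$ and $\Gamma_l$ by $1/\rho_{l-1}$. It gives $\|\nabla^2W\|_{\rm op}\le cKd^3\rho_0\le1/100$. Consequently,
$$\|y\|_0^2:=|y|^2-2W(y)$$
defines a norm such that $0.99|y|^2\le\|y\|_0^2\le1.01|y|^2$ and $\|y\|_0^2-\frac12|y|^2$ is convex.

*Step 2: the space $E$.* With $\theta=2^{-r}/60$, define the norm of $E$ by
$$\|u\|^r=\begin{cases}\|u\|_0^r&\text{in Case 1},\\[2pt] \|Du\|_0^r+\theta\sum_{i=1}^d|u_i|^r&\text{in Case 2}.\end{cases}\tag{19}$$
Condition (E1) holds with $\kappa=d^c$. In Case 1, raising
$$\big\|\tfrac{u+v}2\big\|_0^2+\tfrac18|u-v|^2\le\tfrac12\|u\|_0^2+\tfrac12\|v\|_0^2$$
to the power $r/2$ gives (E2). Also, (18) bounds all derivatives of $W$ of order at most $k$ by a constant on $1/2\le|y|\le2$. Taylor's theorem gives (E3).

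In Case 2, (E2) follows from Clarkson's inequality for the last term of (19). To check (E3), let $h=\rho_l^{2/r}$. Then $\Gamma_l\le1/h$, so the right side of (18) is at most $d^ch^{r-i}$. Using orders $k-1$ and $k$, the derivative of order $k-1$ changes over a distance $\tau$ by at most
$$d^c\min\{h^{r-k+1},\,h^{r-k}\tau\}\le d^c\tau^{r-k+1}.$$
Sum over $l$ and compose $\|\cdot\|_0^2$ with the power $r/2$. For $H(u)=\|Du\|_0^r$ and $|Du|=1$, it follows that $\nabla H(u+v)$ has a Taylor polynomial of degree $k-2$ with remainder at most $d^c|v|^{r-1}$ on $|v|\le1/2$.

If $|u|=1$ and $\tau=|Du|\le1$, homogeneity gives the same remainder bound for $|v|\le\tau/2$. The Taylor term of degree $i$ is at most $d^c\tau^{r-1-i}|v|^i$. For $|v|>\tau/2$, these terms and $|\nabla H(u+v)|$ are each at most $d^c|v|^{r-1}$, so the remainder bound persists. The same scaling argument applies to each $|u_i|^r$. This proves (E3) with $s=r$, and discarding Taylor terms proves it for $s<r$.

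*Step 3: moves toward the fixed point.* Let $z=-e$. For $x\in E$, put $\xi=Dx$ and
$$\sigma=\max\{|\langle\xi,e\rangle|,\tfrac1{40}\},\qquad \Delta_\nu=\min\Big\{\Big|\frac{\xi_{[\nu]}}{\rho_l}-w_\nu\Big|,\frac78\Big\},\tag{20}$$
where $l$ is the depth of $\nu$. Using the terminology of Lemma 4, allow the following moves from $x$.

- **(a)** Move to $0$ if $|\xi|>3$.
- **(b)** Move to $z$ if $|\xi|<4$ and either $\sigma>1/40$ or $\nu_n$ is touched.
- **(c)** For a due vertex $\nu$, replace $\xi_{[\nu]}$ by $\rho_lw_\nu$, provided that $|\xi|<4$ and $\sigma<1/20$.

By Lemma 4, some move is allowed for every value of the parameters $|\xi|,\sigma,(\Delta_\nu)$. We claim that moves (a) and (c) lower $\|x-z\|^r$ by at least $\theta\rho_K^2$. For (a), this follows from $\|x-z\|^r>3$ and $\|z\|^r\le1+\theta$.

For (c), put $y=D(x-z)=\xi+e$. Then $|t-1|<1/20$, and $\chi(t/|y|)=1$ before and after the move. For any nonroot vertex $\mu$, the inequality $\Delta_\mu<1/3$ implies $\zeta_\mu=1$, while $\Delta_\mu>3/4$ implies $\zeta_\mu=0$. Since the parent of $\nu$ is firm, its coefficient $\alpha$ equals $1$. All other coefficients at that depth vanish.

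Write $y_{[\nu]}=\rho_lv$. Apart from the terms $W_{l'}$ with $l'>l$, the only part of $\|y\|_0^2$ affected by the move is
$$\rho_l^2|v|^2-2t^2\rho_l\rho_{l-1}\psi\Big(\frac{\rho_l\langle w_\nu,v\rangle}{t\rho_{l-1}}\Big).\tag{21}$$
If $|v|\le4$, this equals $\rho_l^2(|v-tw_\nu|^2-t^2)$. Since $|v-w_\nu|>1/4$, replacing $v$ by $w_\nu$ lowers it by at least
$$\Big(\frac1{25}-\frac1{400}\Big)\rho_l^2=\frac3{80}\rho_l^2.$$
If $|v|>4$, then (21) is positive before the move and less than $-0.9\rho_l^2$ afterward.

The deeper terms change $\|y\|_0^2$ by at most $12bK\rho_0\rho_l^2$. Thus $\|y\|_0^2$ falls by at least $\rho_l^2/30$. It remains above $1/2$, so $\|y\|_0^r$ falls by at least $2\theta\rho_l^2$. In Case 2, the last term of (19) increases by at most $\theta(\rho_l/D_l)^r=\theta\rho_l^2$. This proves the claim.

*Step 4: the mapping $T$.* Each move is allowed on an open set of the parameters $|\xi|,\sigma,(\Delta_\nu)$. Choose a nonnegative continuous function of these parameters that is positive exactly on that set. The choice is made independently of $e$ and the $w_\nu$. Let $Tx$ be the average of the destinations of the moves, weighted by these functions.

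Then $T$ is continuous, and $Tz=z$ because only (b) is allowed at $z$. By convexity, $\|Tx-z\|<\|x-z\|$ for $x\ne z$. Hence $T$ is quasi-nonexpansive with unique fixed point $z$.

Suppose that (b) is not allowed at $x$. If $|\xi|\ge4$, then $Tx=0$ and $\|x-Tx\|>3$. Otherwise $\|x-z\|\le c/\rho_K$, and Step 3 gives
$$\|x-Tx\|\ge\frac{\theta\rho_K^2}{r\|x-z\|^{r-1}}>\rho_K^{r+2}\ge d^{-\beta}.$$
A successful method must therefore output a point at which (b) is allowed.

*Step 5: counting queries.* Fix the random choices of a method making fewer than $n$ queries, and count its output as one further query to $T$. Consider a simulated run in which query $i$ is answered as follows. For a query to the norm or to $j$, use $W=0$. For a query to $T$, use
$$\sigma=\tfrac1{40},\qquad \Delta_{\nu_i}=\Delta_{\nu_{i+1}}=\dots=\Delta_{\nu_n}=\tfrac78,\tag{22}$$
and the true values of the other parameters.

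Under (22), move (b) is not allowed, and only $\nu_1,\dots,\nu_i$ can be due. The answer therefore involves only $w_{\nu_1},\dots,w_{\nu_i}$. By induction, the $i$th simulated query is independent of $e,w_{\nu_i},\dots,w_{\nu_n}$.

A simulated answer about the norm or $j$ at $u\ne0$ is correct unless $|\langle Du,e\rangle|\ge|Du|/7$. A simulated answer about $T$ is correct if $|\xi|\ge4$ or if (22) is true. When $|\xi|<4$, failure of (22) requires one of the following:

- $|\langle\xi,e\rangle|>|\xi|/160$;
- some $\nu\in\{\nu_i,\dots,\nu_n\}$ is touched, which implies $\langle\xi_{[\nu]},w_\nu\rangle>\frac{\sqrt{15}}8|\xi_{[\nu]}|$.

By Lemma 3, the probability that any of these exceptional events occurs in the simulated run is at most
$$2n(n+1)\exp\big(-m/(2\cdot160^2)\big).$$
This is less than $1/2$ for large $d$, because $\log n=O(d^{1/4}\log d)=o(m)$. Outside these events, the true and simulated runs agree and (b) is not allowed at the output. Averaging over the method's random choices, we obtain a fixed instance on which it succeeds with probability less than $1/2$. □

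Combining the two bounds gives the classification announced in the introduction.

**Corollary 9.** *Fix $r\ge2$, $s>1$, and $a\ge C_0$. Consider spaces of class $(r,s,d^a)$ and quasi-nonexpansive mappings $T:E\to E$ with a fixed point in $B(0,1)$, the norm and the mapping being given by oracles. For large $d$ and $C_0\le\beta\le d^{1/4}$, the optimal worst-case cost of finding $x$ with $\|x-Tx\|\le d^{-\beta}$ is*
$$d^{\Theta(\log\beta)}\quad\text{if }s>r,\qquad\qquad d^{\Theta(\beta)}\quad\text{if }s\le r.$$
*This holds for both deterministic and randomized methods, with constants depending only on $r,s,a$.*

*Proof.* The lower bounds are Theorem 8. For the upper bounds, let $\kappa=d^a$ and stop when $|x-Tx|<d^{-\beta}/\kappa$. If $s>r$, apply Theorem 6. Otherwise iterate $x\mapsto(x+Tx)/2$ from $0$. By (E2), this stops within $\kappa^{2r+1}d^{r\beta}+1$ steps. □

When the solution is unique and stable, a small residual also bounds the error.

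**Corollary 10.** *In Theorem 7, if $A$ is $\alpha$-strongly accretive, then the output satisfies $\|x-z\|\le2\varepsilon/\alpha$, where $\mathcal F=\{z\}$. If instead some $T_i$ is a contraction with constant $1-\alpha$, then $\|x-z\|\le\varepsilon/\alpha$.*

*Proof.* In the first case, put $y=Q_C(x-\lambda Ax)$. Lemma 1 and (3) give
$$\alpha\|y-z\|^2\le\langle Ay,j(y-z)\rangle\le(\lambda^{-1}+L)\|x-y\|\,\|y-z\|.$$
Thus $\|y-z\|\le3\varepsilon/(2\alpha)$, while $\|x-y\|\le\lambda\varepsilon\le\varepsilon/(2\alpha)$. In the second case, use $\alpha\|x-z\|\le\|x-T_ix\|$. □

*Remark 11.* Here are some spaces covered by Theorems 6 and 7. We use coordinates in which $|\cdot|$ and $\|\cdot\|_p$ agree up to a factor polynomial in $d$.

(i) On any $d$-dimensional subspace of $L_p$ with $p>2$, the norm $(\|u\|_p^2+|u|^2)^{1/2}$ is of class $(2,\min\{p,3\},d^{O(1)})$. This includes subspaces of Sobolev spaces.

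(ii) The same holds for $\|\cdot\|_p$ itself if
$$\int|u|^{p-2}v^2\ge d^{-O(1)}\|u\|_p^{p-2}\|v\|_p^2$$
on the subspace. Indeed, the Hessian of $\|u\|_p^2$ in direction $v$ is at least $2\|u\|_p^{2-p}\int|u|^{p-2}v^2$. By [20], this condition holds for polynomials of bounded degree in any number of Gaussian variables.

(iii) For even $p$, every $d$-dimensional subspace of $L_p$ is of class $(p,p+1,d^{O(1)})$. In this case (7) holds with no error. One application of (10) then suffices, and the cost is polynomial, in agreement with [9].

*Remark 12.* For finite-dimensional spaces with $s>r$, Theorem 7 adds a quasi-polynomial residual bound to Theorem 12 of [3] and weakens its assumptions on the operators. It does not select the particular solution $Q_{\mathcal F}(0)$ obtained there.

Since $q\le2\le r$, Theorem 8 shows that power-type uniform convexity, $q$-uniform smoothness, and inequality (2) alone cannot yield such a bound. Its mappings need not be nonexpansive. We leave open whether nonexpansive mappings admit faster methods throughout the classes with $s\le r$, and in particular on arbitrary subspaces of $L_p$ when $p$ is not even.
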